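# Necessary and Sufficient Conditions for the Asymptotic Normality of the Continuous Dynamic Robbins–Monro Procedure

Claude

*Autonomous unpublished manuscript*

Dupač proved that the continuous dynamic Robbins–Monro procedure with gain $a=a_0t^{-\alpha}$, $1/2<\alpha<1$, is asymptotically normal if the regression function is differentiable at its zero and the unknown part $q$ of the velocity of the zero is $O(a^{3/2})$. We treat all $q=o(a)$, assuming for the faster trends that the regression function is Lipschitz and strongly monotone near its zero. For nondegenerate noise, a regression function of fixed shape and a trend correction of order $o(a)$, normality for all trends of a given order is equivalent to a Zygmund-type condition on second differences. In the scalar case, pure power trends are classified completely.

**1.** A Robbins–Monro procedure that follows a moving zero lags behind it. In Dupač's limit theorem [5, Theorem 3] the lag is at most of the order $a^{1/2}$ of the random fluctuations, so that it suffices to linearize the regression function at its zero. The procedure remains consistent for much larger lags [5, Theorem 1]. We ask when it remains asymptotically normal.

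Other work on moving zeros, from [4], [13], [12] to [3], [8], gives convergence and error bounds. For a fixed zero, normal approximations are derived from differentiability; see [11], and [6] for a recent quantitative version with time-dependent covariance. Centring at a noiseless trajectory is used for smooth regression functions in [2], [9]. Non-normal limits at a fixed zero go back to Kersting [7]; see also [14] for nonsmooth procedures with constant gain.

We obtain conditions that are necessary as well as sufficient; to our knowledge, none were known for a moving zero. Differentiability at the zero turns out to be unnecessary and, for faster trends, insufficient. The relevant notion is smoothness in the sense of Zygmund [15]. We also find a range of scalar trends in which the motion of the zero by itself produces normality.

**2.** The following assumptions are in force throughout. $E_l$ is the $l$-dimensional Euclidean space, and $K$ denotes constants that may change from line to line.

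(i) The vector $R^0(t,x)\in E_l$ and the matrix $\sigma^0(t,x)$ are continuous on $[t_0,\infty)\times E_l$, $t_0>0$, and Lipschitz in $x$ on bounded subsets of this domain. Moreover $|\sigma^0(t,x)|\le K(1+|x|)$.

(ii) $(R^0(t,x),x)\le-\lambda|x|^2$ for some $\lambda>0$. (The condition with a positive definite matrix $C$ in [5] takes this form in the coordinates $C^{1/2}x$.)

(iii) $d\theta/dt=Q(t)\theta+q(t)$, with $Q$ and $q$ continuous.

(iv) $\xi$ is a standard vector Wiener process, $X(t_0)=x_0\in E_l$, and
$$dX=QX\,dt+a(t)\big(R^0(t,X-\theta)\,dt+\sigma^0(t,X-\theta)\,d\xi\big).$$

(v) The gain $a$ is positive, continuously differentiable and tends to $0$. The function $g=\frac12(1/a)'$ is bounded, and $\limsup g<\lambda$.

(vi) $|q|=o(a)$, and $Q=J+aP$, where $J(t)$ is continuous and skew-symmetric and $P(t)\to0$. If $|Q|=o(a)$, we take $J=0$.

(vii) $\sigma^0(t,x)-\sigma^0(t,0)\to0$ as $t\to\infty$, $x\to0$. We put $S(t)=\sigma^0(t,0)\sigma^0(t,0)^T$.

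(viii) On some ball $|x|\le r$, at least one of the following holds:

- (a) $R^0$ is Lipschitz in $x$ uniformly in $t$, and $(R^0(t,x)-R^0(t,y),x-y)\le-\lambda|x-y|^2$;
- (b) $R^0$ is Lipschitz in $x$ uniformly in $t$, and $|q|=O(a^{3/2})$;
- (c) $R^0(t,x)=Bx+o(|x|)$ as $x\to0$, uniformly in $t$, and $|q|=O(a^{3/2})$.

Assumption (v) admits $a=a_0t^{-\alpha}$ for all $0<\alpha<1$, and for $\alpha=1$ if $2a_0\lambda>1$. The size of $J$ is unrestricted, which allows periodic trends.

Define the lag $m$ as the error of the noiseless procedure:
$$dm/dt=Qm-q+aR^0(t,m),\qquad m(t_0)=x_0-\theta(t_0).\tag{1}$$

**Theorem 1.** *Under (i)–(viii), $E|X-\theta-m|^p=O(a^{p/2})$ for every $p>0$. If $a=a_0t^{-\alpha}$, then also $t^\gamma(X-\theta-m)\to0$ a.s. for every $\gamma<\alpha/2$.*

Put $\varepsilon=a^{1/2}$ and $\tau=\int_{t_0}^ta(u)\,du$. By (v), $1/a=O(t)$, so $\tau\to\infty$. Functions of $t$ will also be regarded as functions of $\tau$, and a dot means $d/d\tau$. Let $U$ be the orthogonal matrix solving $dU/dt=JU$, $U(t_0)=I$, and set
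$$Y=\varepsilon^{-1}U^T(X-\theta-m),\qquad F(\tau,y)=\varepsilon^{-1}U^T\big[R^0(t,m+\varepsilon Uy)-R^0(t,m)\big].\tag{2}$$
Write $\Delta_hG(y)=G(y+h)-2G(y)+G(y-h)$.

A *limit process* is a limit in law, in $C(\mathbb R,E_l)$, of $Y(\tau_n+\cdot)$ for some $\tau_n\to\infty$; here $Y=0$ for $\tau<0$. The procedure is *asymptotically normal* if every limit point of the laws of $Y(\tau)$, $\tau\to\infty$, is normal, possibly degenerate. For the converse statements we need one more assumption:

(ix) $S(t)\ge s_*I$ for some $s_*>0$ and all large $t$.

Under (ix), asymptotic normality is equivalent to $(\operatorname{Cov}X)^{-1/2}(X-EX)\to\mathcal N(0,I)$ in law.

**Theorem 2.** *Assume (i)–(viii), and suppose that*
$$\lim_{\tau\to\infty}\int_\tau^{\tau+T}\Delta_hF(u,y)\,du=0\qquad\text{for all }T>0,\ y,h\in E_l.\tag{3}$$
*Then all limit processes are centred Gaussian. For every continuous $\varphi$ of polynomial growth, $E\varphi(Y(\tau))-\int\varphi\,d\mathcal N(0,\Sigma(\tau))\to0$, where*
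$$\dot\Sigma=H\Sigma+\Sigma H^T+U^TSU,\qquad\Sigma(0)=0,\tag{4}$$
*and $He_j=F(\tau,e_j)+ge_j$ for the coordinate vectors $e_1,\dots,e_l$.*

*Conversely, under (i)–(ix), if all limit processes are Gaussian, then (3) holds. For $l=1$, asymptotic normality alone implies (3).*

**Corollary.** *Assume (i)–(vii) with $J$ constant, $g\to g_0$ and $S(t)\to S_\infty$. Suppose that (viii)(c) holds, or that $R^0(t,x+h)-R^0(t,x)=Bh+o(|h|)$ as $x,h\to0$, uniformly in $t$. Then $a^{-1/2}(X-\theta-m)$ converges in law, with all moments, to the centred normal law with covariance*
$$\int_0^\infty e^{(B_J+g_0I)v}S_J\,e^{(B_J+g_0I)^Tv}\,dv.$$
*Here $B_J$ and $S_J$ are the time averages of $e^{-Jt}Be^{Jt}$ and $e^{-Jt}S_\infty e^{Jt}$.*

Now let $R^0(t,x)=R(x)$. For $0\le\kappa\le1$ consider the condition

$(Z_\kappa)$ $\quad\Delta_hR(x)=o(|h|)$ whenever $x\to0$, $h\to0$ and $|x|=O(|h|^\kappa)$.

The next theorem is our main result. In every dimension, it concerns only the laws at single instants.

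**Theorem 3.** *Assume (i)–(v), (vii), (ix), $R^0(t,x)=R(x)$ and $|Q|=o(a)$. Let $0\le\kappa\le1$, and if $\kappa<1$ assume (viii)(a). The procedure is asymptotically normal for all trends $\theta$ with*
$$|q|=O(a^{1+\kappa/2})\quad(\text{for }\kappa=0:\ |q|=o(a))$$
*if and only if $R$ satisfies $(Z_\kappa)$.*

For an individual trend, less may be needed.

**Theorem 4.** *Let $l=1$ and $R^0(t,x)=R(x)$. Assume (i)–(iv), (vii), (viii)(a), (ix), and*
$$a=a_0t^{-\alpha},\quad Q=Q_0/t,\quad q=q_0t^{-\beta},\qquad a_0>0,\quad q_0\ne0,\quad0<\alpha<1,\quad\beta>\alpha.$$

- *(a) If $\beta<\frac52\alpha-1$, the procedure is asymptotically normal for every such $R$.*
- *(b) If $\frac52\alpha-1\le\beta<\frac32\alpha$, put $\kappa=2(\beta-\alpha)/\alpha$. The procedure is asymptotically normal if and only if $\Delta_hR(x)=o(|x|^{1/\kappa})$ whenever $x\to0$, $q_0x<0$ and $h=O(|x|^{1/\kappa})$.*
- *(c) If $\beta\ge\frac32\alpha$, it is asymptotically normal if and only if $(Z_1)$ holds.*

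**Remark 1.** Theorem 3 of [5] follows from the Corollary with (viii)(c), $J=0$, $g_0=0$. Indeed, let $t^{3\alpha/2}q\to q_\infty$. The function $v=m/\varepsilon$ is bounded by (6) below, and (1) gives $\dot v=Bv-a_0^{-3/2}q_\infty+o(1)$. Hence $t^{\alpha/2}m\to a_0^{-1}B^{-1}q_\infty$, which is the mean found in [5]. The second alternative of the Corollary covers every continuously differentiable $R^0=R(x)$ and every $q=o(a)$.

**Remark 2.** Let $\nu=1/\kappa>1$ and $0<b_0<1/(2\nu)$. Put $R(x)=-x+b_0|x|^\nu\sin|x|^{1-\nu}$ for $|x|\le1$, and continue $R$ with slope $-1$. It satisfies (viii)(a) and all the conditions imposed on the regression function in [5]. However, if $\sin|x|^{1-\nu}=1$ and $h=\pi|x|^\nu/(\nu-1)$, then $\Delta_hR(x)\sim-4b_0|x|^\nu$. So $(Z_\kappa)$ and the condition in Theorem 4(b) both fail. Under the smoothness assumed in [5], therefore, the exponent in $|q|=O(t^{-3\alpha/2})$ cannot be lowered, whatever the centring.

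**Remark 3.** The function $R(x)=-x(2+\sin\log\log(1/|x|))$, $|x|\le e^{-2}$, continued with slope $-1$, satisfies (viii)(a) and has no one-sided derivative at $0$. Yet it satisfies $(Z_0)$. This follows from $\Delta_hR(x)=\int_0^h(R'(x+s)-R'(x-s))\,ds$, since $|R'(u)-R'(v)|\le o(1)\,(1+|\log|u/v||)$ as $u,v\to0$, and the average of $\big|\log|(x+s)/(x-s)|\big|$ over $0\le s\le h$ is bounded in $x,h$.

**Remark 4.** The scalar linear trend $\theta=\theta_1t+\theta_0$, $\theta_0\ne0$, with $Q=1/t$ has $\beta=1$. It falls under case (c) for $\alpha\le2/3$, under case (b) for $2/3<\alpha\le4/5$, and under case (a) for $4/5<\alpha<1$.

**3.** We begin with some estimates. Put $Z=X-\theta$ and $c=q/a$. With a Wiener process $W$ in the time $\tau$,
$$dZ=\big(a^{-1}JZ+PZ-c+R^0(t,Z)\big)d\tau+\varepsilon\sigma^0(t,Z)\,dW,\qquad\dot\varepsilon=-g\varepsilon.\tag{5}$$
Fix $\delta>0$ with $\max(0,\limsup g)<\lambda-4\delta$. Inequalities below are meant for large $\tau$.

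By (ii), $d|m|/d\tau\le-(\lambda-|P|)|m|+|c|$ a.e. Applying this to $|m|$ and to $|m|\varepsilon^{-\kappa}$, we get
$$m\to0;\qquad|m|=O(\varepsilon^\kappa)\ \text{ if }|c|=O(\varepsilon^\kappa),\ 0<\kappa\le1.\tag{6}$$

Decreasing $r$ if necessary, we have $|R^0(t,z)|\le L|z|$ for $|z|\le r$. We take $L$ at least as large as the Lipschitz constant in cases (a), (b) of (viii), and as $|B|$ in case (c). Next,
$$(R^0(t,z)-R^0(t,m),z-m)\le-(\lambda-\delta)|z-m|^2+K_0\varepsilon^2,\qquad|z|\le r.\tag{7}$$
In case (a) this holds with $K_0=0$. In the other cases the left side is at most $-\lambda|z|^2+2L|z||m|$, and $|m|=O(\varepsilon)$. So (7) holds with $K_0$ depending only on $\lambda,\delta,L$ and a bound for $\limsup|m|/\varepsilon$.

In all three cases, uniformly for bounded $y,y'$,
$$F(\tau,0)=0,\qquad|F(\tau,y)-F(\tau,y')|\le L|y-y'|+o(1).\tag{8}$$
In case (c) this is because $F=U^TBUy+o(1)$. Finally,
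$$dY=\big[F(\tau,Y)+gY+U^TPUY\big]d\tau+U^T\sigma^0(t,Z)\,dW.\tag{9}$$

**Proof of Theorem 1.** Let $p\ge4$ be even, and let $\mathcal L$ be the space-time generator of (5). On bounded time intervals $\mathcal L(1+|z|^p)\le K(1+|z|^p)$. Thus the solution exists for all time and has finite moments.

Choose a smooth radial function $\chi$ with $0\le\chi\le1$, equal to $1$ for $|z|\le r/2$ and to $0$ for $|z|\ge r$. Put
$$V_1=\chi(z)|z-m|^p,\qquad V_2=\psi^p,\qquad\psi=(|z|-r/4)_+.$$
The matrix $J$ contributes nothing to $\mathcal LV_1$ or $\mathcal LV_2$, since $\chi,\psi$ are radial and $(J(z-m),z-m)=0$.

By (ii) and $P,c\to0$, the first-order part of $\mathcal LV_2$ is at most $-p(\lambda-\delta)\psi^p$. The second-order part is at most $K\varepsilon^2(\psi^{p-2}+\psi^p)$. Young's inequality gives
$$\mathcal LV_2\le-p(\lambda-2\delta)V_2+K\varepsilon^p.$$
For $|z|<r/2$, the same bound for $V_1$ follows from (7). For $r/2\le|z|\le r$, both $V_1$ and $\mathcal LV_1$ are bounded, while $V_2\ge(r/4)^p$. Hence, everywhere,
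$$\mathcal LV_1\le-p(\lambda-2\delta)V_1+K\varepsilon^p+KV_2.$$
Put $V=\varepsilon^{-p}(V_1+NV_2)$ with a sufficiently large constant $N$. Since $g\le\lambda-4\delta$ and $m\to0$,
$$\mathcal LV\le-p\delta V+K,\qquad|Y|^p\le KV(\tau,Z).\tag{10}$$
Apply Itô's formula to $e^{p\delta\tau}V$. Localization and Fatou's lemma show that $EV$ is bounded, which is the first assertion.

For a power gain, $\int^\infty t^{-1}d\tau<\infty$. By (10), $t^{-1}V+K\int_\tau^\infty t^{-1}d\tau$ is a nonnegative supermartingale, so it is a.s. bounded. Thus $|Y|=O(t^{1/p})$ a.s. for every $p$, which is the second assertion. ∎

The remaining proofs rest on two lemmas.

**Lemma 1.** *Under (i)–(viii), every sequence $\tau_n\to\infty$ has a subsequence with the following properties.*

*The functions $F(\tau_n+\cdot,y)$ (for each $y$), $g(\tau_n+\cdot)$ and $(U^TSU)(\tau_n+\cdot)$ converge weakly in $L^2$ of every bounded interval to some $f(\cdot,y)$, $\bar g$ and $\Gamma$. The function $b(s,y)=f(s,y)+\bar g(s)y$ satisfies*
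$$b(s,0)=0,\quad|b(s,y)-b(s,y')|\le(L+\sup|g|)|y-y'|,\quad(b(s,y),y)\le-3\delta|y|^2+K_0.\tag{11}$$
*The processes $Y(\tau_n+\cdot)$ converge in law to a solution of*
$$d\eta=b(s,\eta)\,ds+dM,\qquad s\in\mathbb R,\tag{12}$$
*where, for $s<s'$, $M(s')-M(s)$ has the law $\mathcal N(0,\int_s^{s'}\Gamma)$ and is independent of $\{\eta(u),u\le s\}$.*

*Moreover, $E|\eta(s)|^2\le K_1$ and $E|\eta(s+h)-\eta(s)|^2\le K_1h$ for $0\le h\le1$. Under (ix), also $\operatorname{Cov}\eta(s)\ge K_1^{-1}I$. The constant $K_1$ depends on the trend only through $K_0$.*

*Proof.* By a diagonal argument, choose weak limits of $g$, of $U^TSU$, and of $F$ for rational $y$. The inequalities given by (7), (8) and $g\le\lambda-4\delta$ pass to weak limits for a.e. $s$. Extend $f$ to all $y$ by continuity; by (8), the weak convergence then holds for every $y$. After a change on a null set of $s$, we have (11).

By (10) and the supermartingale maximal inequality, the supremum of $|Y(\tau_n+s)|$ over a bounded interval is bounded in probability. The coefficients of (9) are bounded for bounded $Y$. Stopping and Kolmogorov's criterion therefore give tightness. Pass to a subsequence converging to $\eta$.

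If continuous paths $y_n$ converge uniformly to $y$ on $[s,s']$, then
$$\int_s^{s'}F(\tau_n+u,y_n(u))\,du\to\int_s^{s'}f(u,y(u))\,du.$$
To see this, approximate $y$ by step functions and use (8). The other drift terms of (9) are treated in the same way. By Skorokhod's representation, the stochastic integral in (9) over $[\tau_n+s,\tau_n+s']$ converges in law, jointly with $Y(\tau_n+\cdot)$, to the increment of $M$ defined by (12).

On this interval $\sup|Z|\to0$ in probability. So, by (vii), the stochastic integral differs from $\int U^T\sigma^0(t,0)\,dW$ by a term tending to $0$ in probability. The latter integral is centred normal and independent of the past, and its covariance tends to $\int_s^{s'}\Gamma$. This proves the assertion about $M$.

By Theorem 1, $v(s)=E|\eta(s)|^2$ is bounded on $\mathbb R$. By (11), $v'\le-6\delta v+2K_0+\sup\operatorname{tr}S$ a.e. Hence $v\le(2K_0+\sup\operatorname{tr}S)/(6\delta)$. Consequently $b(s,\eta(s))$ has $L^2$ norm at most some $K_2$, and the bound on increments follows.

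Under (ix), $\Gamma\ge s_*I$. Integrating (12) over $[s-h,s]$, we see that for a unit vector $u$ the standard deviation of $(u,\eta(s))$ is at least $(s_*h)^{1/2}-K_2h$. Take $h=s_*/(4K_2^2)$. ∎

By Theorem 1, all moments of $Y$ converge along these subsequences. Together with the lower bound on the covariance, this gives the equivalence stated after (ix). We also note that

$(*)$ *condition (3) holds if and only if, for every limit $b$ in Lemma 1, $b(s,\cdot)$ is linear for a.e. $s$.*

Indeed, (3) says that all weak limits of $\Delta_hF(\tau_n+\cdot,y)$ vanish. A continuous map whose second differences vanish for all rational $y,h$ is affine, and $b(s,0)=0$.

Let $G:E_l\to E_l$ be Lipschitz, and let $\pi=\mathcal N(\bar y,\Lambda)$ be nondegenerate. Call the pair $(G,\pi)$ *quadratic* if
$$u\mapsto\int(u,G(y))e^{i(u,y)}\pi(dy)\Big/\int e^{i(u,y)}\pi(dy)$$
is a polynomial of degree at most two. This property is preserved when $G$ is multiplied by a scalar or an affine map is added to it. It is also preserved when $G_n\to G$ pointwise with a common Lipschitz constant and $\pi_n\to\pi$.

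**Lemma 2.** *(a) Under (ix), if all $\eta(s)$ in Lemma 1 are normal, then $b(s,\cdot)$ and the law of $\eta(s)$ form a quadratic pair for a.e. $s$.*

*(b) If $l=1$ and $(G,\pi)$ is quadratic, then $G$ is affine.*

*(c) Put $e_0=0$. For any $l$, if $(G(e_j+\cdot),\pi)$ is quadratic for $j=0,\dots,l$, then $G$ is affine.*

*Proof.* (a) Let $\phi_s$ be the characteristic function of $\eta(s)$. By Itô's formula, the mean and covariance of $\eta(s)$ are absolutely continuous, and for a.e. $s$ and all rational $u$,
$$\partial_s\phi_s(u)=iE\big[(u,b(s,\eta(s)))e^{i(u,\eta(s))}\big]-\tfrac12(\Gamma(s)u,u)\phi_s(u).$$
By normality, $\partial_s\phi_s/\phi_s$ is a polynomial of degree at most two. Continuity in $u$ completes the argument.

(b) The polynomial vanishes at $u=0$. Dividing by $u$, we find that the Fourier transform of $G\,d\pi$ is that of $\pi$ times a polynomial of degree at most one. Fourier inversion shows that $G$ is affine.

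(c) Let $p_\pi$ be the density of $\pi$. By Fourier inversion, $\operatorname{div}(G(e_j+\cdot)p_\pi)/p_\pi$ is a.e. equal to a polynomial of degree at most two. After a translation, this says that
$$\operatorname{div}G(y)-\big(G(y),\Lambda^{-1}(y-e_j-\bar y)\big)$$
is a.e. such a polynomial. Subtracting the expression for $j=0$ shows that $(G(y),\Lambda^{-1}e_j)$ is a polynomial for $j=1,\dots,l$. Since $G$ is Lipschitz, it is affine. ∎

**Proof of Theorem 2.** Assume (3). By $(*)$, $b(s,y)=A(s)y$ for a.e. $s$. Letting $|y|\to\infty$ in (11) gives $(A(s)y,y)\le-3\delta|y|^2$. So the fundamental matrix of $A$ satisfies $|\Phi(s,u)|\le e^{-3\delta(s-u)}$ for $u\le s$. Solve (12) from an initial instant tending to $-\infty$. Since $E|\eta|^2$ is bounded,
$$\eta(s)=\int_{-\infty}^s\Phi(s,u)\,dM(u).\tag{13}$$
This is a centred Gaussian process.

Along the same subsequence, the bounded functions $H(\tau_n+\cdot)$ converge weakly to $A$. Their fundamental matrices are equicontinuous on bounded sets, and every limit solves the integral equation for $\Phi$. Hence they converge to $\Phi$ locally uniformly. Since the original sequence was arbitrary, the fundamental matrix of $H$ over $[\tau,\tau+1]$ has norm at most $e^{-2\delta}$ for large $\tau$. Thus $\Sigma$ is bounded.

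Solve (4) on $[\tau_n-T,\tau_n]$, and let first $n\to\infty$ and then $T\to\infty$. We obtain
$$\Sigma(\tau_n)\to\int_{-\infty}^0\Phi(0,u)\Gamma(u)\Phi(0,u)^Tdu=\operatorname{Cov}\eta(0).$$
The assertion about $\varphi$ follows, since Theorem 1 gives uniform integrability.

Conversely, assume (ix) and let $\eta$ be Gaussian. Then $E[\eta(s+h)-\eta(s)\mid\eta(s)]$ is an affine function of $\eta(s)$. By Lemma 1, it differs from $\int_s^{s+h}b(u,\eta(s))\,du$ by $O(h^{3/2})$ in $L^2$. By Lebesgue's differentiation theorem and (11), for a.e. $s$,
$$h^{-1}\int_s^{s+h}b(u,y)\,du\to b(s,y)\qquad\text{for all }y.$$
By dominated convergence, $b(s,\eta(s))$ is an $L^2$ limit of affine functions of $\eta(s)$, and so is one itself. The law of $\eta(s)$ has full support, hence $b(s,\cdot)$ is affine. Now $(*)$ gives (3).

For $l=1$, the same conclusion follows from normality of the individual $\eta(s)$, by Lemma 2(a), (b). ∎

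**Proof of the Corollary.** By (ii), $(By,y)\le-\lambda|y|^2$. Hence the second alternative implies (viii)(a), after a slight decrease of $\lambda$ that preserves (v). Under either alternative $F=U^TBUy+o(1)$, so (3) holds.

The entries of $U^TBU$ and $U^TS_\infty U$ are finite linear combinations of functions $e^{i\omega t}$. Let $\omega\ne0$. Integration by parts and $|da/dt|\le Ka^2$ show that $\int e^{i\omega t}a\,dt$, taken over a $\tau$-interval of fixed length, tends to $0$. Thus in (13) we have $A=B_J+g_0I$ and $\Gamma=S_J$, which gives the stated limit for $Y$.

The matrices $B_J$, $B_J^T$ and $S_J$ commute with $e^{Jt}$. The limit law is therefore invariant under $U$, and it is also the limit for $UY$. ∎

**Proof of Theorem 3.** Here $U=I$. Assumption (viii) holds for every trend considered; for $\kappa=1$, its case (b) follows from (i). If $(Z_\kappa)$ holds, then by (6),
$$\Delta_hF(\tau,y)=\varepsilon^{-1}\Delta_{\varepsilon h}R(m+\varepsilon y)\to0,$$
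and Theorem 2 applies.

Suppose now that the procedure is asymptotically normal for all trends of the class, but $(Z_\kappa)$ fails. Then there are $x_n\to0$ and $h_n\to0$ such that, with $\varepsilon_n=|h_n|$,
$$|x_n|=O(\varepsilon_n^\kappa),\qquad\inf_n|\Delta_{h_n}R(x_n)|/\varepsilon_n>0.$$
By the Arzelà–Ascoli theorem we may assume that
$$G_n(y)=\varepsilon_n^{-1}\big(R(x_n+\varepsilon_ny)-R(x_n)\big)$$
converges locally uniformly to a Lipschitz map $G$. This map is not affine. Choose $\tau_n\to\infty$ with $\varepsilon(\tau_n)=\varepsilon_n$. Passing to a subsequence, assume $\tau_1>2$ and $\tau_{n+1}>\tau_n+4$.

We construct trends whose lag visits the points $x_n+\varepsilon_ne_j$ so quickly that the law of $Y$ hardly changes in the meantime. Let $\mu:\mathbb R\to E_l$ be smooth with compact support and $\mu(j/l)=e_j$ for $j=0,\dots,l$. Let $\zeta$ be smooth, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. For fixed $0<\rho\le1$ put
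$$m(\tau_n+s)=\zeta(s)\big(x_n+\varepsilon_n\mu(s/\rho)\big),\qquad|s|\le2,$$
and $m=0$ elsewhere. Define
$$q=a\big(R(m)+Pm-\dot m\big),\qquad\theta(t_0)=x_0.$$
Then $m$ solves (1). Since $g$ is bounded, $\varepsilon(\tau_n+s)\asymp\varepsilon_n$ for $|s|\le2$. Hence $m$ and $\dot m$ are both $o(1)$ and $O(\varepsilon^\kappa)$, and the trend belongs to the class.

The constant $K_0$ can be taken independent of $\rho$. For $\kappa<1$ it is zero, and for $\kappa=1$ the ratio $|m|/\varepsilon$ is bounded independently of $\rho$.

Apply Lemma 1 to this trend and to $\tau_n$, and call the limit process $\eta^\rho$. By hypothesis, every $\eta^\rho(s)$ is normal. For $0\le s\le1$ we may take
$$f(s,y)=\frac{G\big(\mu(s/\rho)+\vartheta(s)y\big)-G\big(\mu(s/\rho)\big)}{\vartheta(s)},\qquad\vartheta(s)=\lim_n\frac{\varepsilon(\tau_n+s)}{\varepsilon_n}=\exp\Big(-\int_0^s\bar g\Big).$$
By Lemma 2(a), the map $G(\mu(s/\rho)+\vartheta(s)\,\cdot)$ and the law of $\eta^\rho(s)$ form a quadratic pair for a.e. $s\in[0,1]$. By continuity this holds for all $s\in[0,1]$, in particular for $s_j=j\rho/l$, where $\mu(s_j/\rho)=e_j$.

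Now let $\rho\to0$. The constant $K_1$ of Lemma 1 does not depend on $\rho$. So, along a subsequence, the law of $\eta^\rho(0)$ tends to a nondegenerate normal law $\pi$. Since $E|\eta^\rho(s_j)-\eta^\rho(0)|^2\le K_1\rho$, the laws of all $\eta^\rho(s_j)$ tend to the same $\pi$. Also $\vartheta(s_j)\to1$. Therefore $(G(e_j+\cdot),\pi)$ is quadratic for $j=0,\dots,l$. By Lemma 2(c), $G$ is affine, a contradiction. ∎

**Proof of Theorem 4.** Assumptions (v) and (vi) hold with $J=0$. By Theorem 2, we have to decide when (3) holds. We first find the size and the speed of the lag.

We use the following comparison. Suppose $\dot w=-kw+d\,(1+o(1))$ a.e., where $\lambda/2\le k(\tau)\le2L$, $d>0$ and $\dot d=o(d)$. Then $v=w/d$ satisfies $\dot v=-(k+o(1))v+1+o(1)$, so $w/d$ eventually lies between two positive constants. Since $\alpha<1$, any positive multiple of a power of $t$ can serve as $d$.

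Applied to $\dot m=R(m)+Pm-c$, the comparison gives
$$q_0m<0,\qquad|m|\asymp|c|\asymp t^{\alpha-\beta}.\tag{14}$$
The function $w=\dot m$ is locally Lipschitz. The difference quotients of $R$ near $0$ lie in $[-L,-\lambda]$, so a.e.
$$\dot w=-kw+\dot Pm-\dot c,\qquad\lambda/2\le k\le2L.$$
Here $\dot c$ has constant sign, $|\dot c|\asymp t^{\alpha-1}|c|$, and $\dot Pm=O(t^{2\alpha-2}|c|)=o(|\dot c|)$. A second application of the comparison gives
$$|w|\asymp t^{2\alpha-\beta-1},\qquad|\dot w|\le K|w|,\qquad|w|/\varepsilon\asymp t^{5\alpha/2-1-\beta}.\tag{15}$$

(a) Fix $y,h$, and put
$$\Psi(x,\varepsilon)=\int_0^h\big[R(x+\varepsilon(y+v))-R(x+\varepsilon(y-v))\big]dv.$$
If $\tilde R$ is a primitive of $R$, then $\Psi=\varepsilon^{-1}\Delta_{\varepsilon h}\tilde R(x+\varepsilon y)$. Hence $\Psi$ is continuously differentiable for $\varepsilon>0$, and $\partial_x\Psi(m,\varepsilon)=\Delta_hF(\tau,y)$. The Lipschitz property of $R$ gives $|\Psi|\le K\varepsilon$ and $|\partial_\varepsilon\Psi|\le K$ for small $x,\varepsilon$. Along the lag,
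$$\frac d{d\tau}\Psi(m,\varepsilon)=w\,\Delta_hF(\tau,y)-g\varepsilon\,\partial_\varepsilon\Psi.$$
Dividing by $w$ and integrating by parts, we get
$$\int_\tau^{\tau+T}\Delta_hF\,du=\Big[\frac\Psi w\Big]_\tau^{\tau+T}+\int_\tau^{\tau+T}\Big(\frac{\Psi\dot w}{w^2}+\frac{g\varepsilon\,\partial_\varepsilon\Psi}w\Big)du=O\Big(\sup_{u\ge\tau}\frac{\varepsilon(u)}{|w(u)|}\Big).$$
By (15), this tends to $0$ if $\beta<\frac52\alpha-1$.

(b), (c) Now $|w|=O(\varepsilon)$. By (2), for each $y$ the function $F(\cdot,y)$ is Lipschitz on a half-line. So (3) holds if and only if its integrand tends to $0$. In view of (8), this means that
$$\Delta_{\varepsilon h}R(m+\varepsilon y)=o(\varepsilon)\quad\text{uniformly for bounded }y,h.\tag{16}$$

In case (b), (14) gives $\varepsilon\asymp|m|^{1/\kappa}=o(|m|)$. Thus $m+\varepsilon y\sim m$, and the stated condition implies (16). Conversely, the continuous function $m$ passes through all sufficiently small $x$ with $q_0x<0$, at instants tending to infinity as $x\to0$. So (16) with $y=0$ gives the stated condition.

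In case (c), $m=O(\varepsilon)$, so $(Z_1)$ implies (16). Conversely, given $h_n\to0$ and $x_n=O(|h_n|)$, choose instants at which $\varepsilon=|h_n|$. Applying (16) with $y=(x_n-m)/\varepsilon$ and $h=h_n/\varepsilon$ gives $(Z_1)$. ∎

As to the origin of the methods, the Lyapunov function and supermartingale technique in the proof of Theorem 1 comes from [11] and [5]. Lemma 1 combines the weak convergence method for shifted processes, as presented in [10], with limiting equations having weakly convergent coefficients, as in [1].

## References

[1] Z. Artstein: Topological dynamics of an ordinary differential equation. J. Differential Equations 23 (1977), 216–223.

[2] A. Benveniste, M. Métivier, P. Priouret: Adaptive Algorithms and Stochastic Approximations. Springer, Berlin 1990.

[3] J. Cutler, D. Drusvyatskiy, Z. Harchaoui: Stochastic optimization under distributional drift. arXiv:2108.07356.

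[4] V. Dupač: A dynamic stochastic approximation method. Ann. Math. Statist. 36 (1965), 1695–1702.

[5] V. Dupač: The continuous dynamic Robbins-Monro procedure. Kybernetika 12 (1976), 414–420.

[6] S. U. Haque, Z. Wang, Z. Zhang, S. T. Maguluri: How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906.

[7] G. D. Kersting: A weak convergence theorem with application to the Robbins-Monro process. Ann. Probab. 6 (1978), 1015–1025.

[8] S. Khodadadian: Stochastic tracking of drifting affine fixed points. arXiv:2610.25699.

[9] V. Konakov, E. Mammen, L. Huang: Local limit theorems and strong approximations for Robbins-Monro procedures. arXiv:2304.10673.

[10] H. J. Kushner, G. G. Yin: Stochastic Approximation and Recursive Algorithms and Applications. 2nd ed., Springer, New York 2003.

[11] M. B. Nevel'son, R. Z. Has'minskij: Stochastic Approximation and Recursive Estimation (in Russian). Nauka, Moscow 1972.

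[12] D. Ruppert: A new dynamic stochastic approximation procedure. Ann. Statist. 7 (1979), 1179–1195.

[13] K. Uosaki: Some generalizations of dynamic stochastic approximation processes. Ann. Statist. 2 (1974), 1042–1048.

[14] Y. Zhang, D. Huo, Y. Chen, Q. Xie: Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. ACM SIGMETRICS 2024.

[15] A. Zygmund: Smooth functions. Duke Math. J. 12 (1945), 47–76.
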